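\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hf}{\mathcal{H}_F}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mAbar}{\bar{\mathbf{A}}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Analysis of the Randomized Block Cubic Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the three high probability complexity bounds of Doikov and Richt\'arik for the randomized block cubic Newton (RBCN) method, of orders $\mathcal{O}(1/\eps)$, $\mathcal{O}(1/\sqrt{\eps})$ and $\mathcal{O}(\log(1/\eps))$. We raise each ratio of consecutive optimality gaps to a power chosen so that all steps obey the same bound in expectation. Markov's inequality, applied once to the product of these powers, gives all three results without solving any recurrence. We obtain the constants as originally stated, including the one in the linear rate, which the original argument misses by a factor of $\sqrt3$. We also state a condition on the feasible set that the original proof uses implicitly, and show that the bounds are false without it.
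\end{abstract}

\section{Introduction}

This paper concerns the convex optimization problem
\begin{equation}\label{eq:problem}
\min_{x\in Q}\; F(x)\defeq g(x)+\phi(x)+\psi(x)
\end{equation}
over a closed convex set $Q\subseteq\R^N$. All three terms are convex: $g$ admits a quadratic upper bound, $\phi$ has a Lipschitz Hessian, and $\psi$ need not be differentiable. \citet{DR} introduced RBCN for this problem and bounded the number of iterations it needs to reach accuracy $\eps$ with probability $1-\rho$. Our goal is a simpler proof of their three theorems.

\subsection{Block Structure}

A vector $x\in\R^N$ consists of $n$ blocks $x_{(i)}\in\R^{N_i}$, indexed by $[n]\defeq\{1,\dots,n\}$. The last two terms of \eqref{eq:problem} split over the blocks,
\[
\phi(x)=\sum_{i=1}^n\phi_i(x_{(i)}),\qquad \psi(x)=\sum_{i=1}^n\psi_i(x_{(i)}),
\]
and we abbreviate $\chi_i\defeq\phi_i+\psi_i$ and $\chi\defeq\phi+\psi$. For $S\subseteq[n]$, the vector $x_{[S]}$ agrees with $x$ on the blocks in $S$ and vanishes elsewhere. For a symmetric matrix $\mA$, we define $\mA_{[S]}$ by $\la\mA_{[S]}x,y\ra=\la\mA x_{[S]},y_{[S]}\ra$. Norms are Euclidean for vectors and spectral for matrices.

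\subsection{Related Work}

The global analysis of the cubic Newton method is due to \citet{NP}, who compare a step with points on the segment from the current iterate to a solution. \citet{DR} adapt this comparison to random blocks and obtain a bound on the expected progress of one step. We refer throughout to the February 2018 arXiv version of their paper.

To pass from expected progress to high probability, they extend the thresholding argument of \citet{RT}, which was also used by \citet{LX}. The gap is truncated at $\eps$, and two recurrences are derived for its mean. The nonlinear one is solved, separately for the exponents $2$ and $3/2$, and governs a first phase of the run. The linear one governs a second phase. The strongly convex case has its own argument. \citet{HDRN} later analyzed a related subspace method; their global bounds are in expectation.

Tail bounds of this kind are also studied in drift analysis. \citet{DG} treat a constant contraction rate. For a rate that depends on the state, \citet[Corollary~3(iii)]{LW} construct an exponential potential and check its concavity by differentiation. Apart from a factor $e$ and a differentiability hypothesis, their result contains the inequality of our Lemma~\ref{lem:tail}, so we do not claim that inequality as new. The integral in it also appears, up to normalization, in the analysis of monotone randomized methods by \citet{YJLY}.

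\subsection{Contributions}

Let $\xi_k$ be the optimality gap after $k$ iterations. In each of the three regimes, a step multiplies the gap by at most $1-r(\xi_k)$ in expectation, for some nondecreasing function $r$. When $r$ is constant, one simply applies Markov's inequality to $\xi_K/\xi_0=\prod_{k<K}\xi_{k+1}/\xi_k$. Our main observation is that the same proof works for every such $r$ if this product is replaced by
\[
\prod_{k<K}\Bigl(\frac{\xi_{k+1}}{\xi_k}\Bigr)^{r(\eps)/r(\xi_k)} .
\]

\begin{itemize}
\item \emph{One argument for three rates.} This product (Lemma~\ref{lem:tail}) replaces the two recurrences, the cases for the exponent, the two phases and the separate treatment of the linear rate. No potential function has to be constructed. We have not seen this proof elsewhere. Each theorem then follows by substituting one value of a parameter into a one-step bound. That bound (Lemmas~\ref{lem:half} and~\ref{lem:step}) is a condensed form of Lemma~4 of \citet{DR}, and we prove it in full.

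\item \emph{The stated constants.} The linear rate is stated by \citet{DR} with a leading factor $3/2$, while their argument yields $3\sqrt3/2$ (see Section~\ref{sec:strong}). Our basic argument yields $2$. One further estimate, Lemma~\ref{lem:third}, brings this down to $3/2$ and is used for nothing else.

\item \emph{The feasible set.} The original proof needs $Q$ to be compatible with the sampling. We assume only what that proof uses, and show by an example that the theorems fail for arbitrary convex $Q$.
\end{itemize}

\subsection{Contents}

Sections~\ref{sec:assumptions} and~\ref{sec:sampling} list the hypotheses on the objective and on the sampling. Section~\ref{sec:algorithm} recalls the method, and Section~\ref{sec:results} states the theorems. All proofs are in the appendix.

\section{Assumptions}\label{sec:assumptions}

Assumptions~\ref{as:convex}--\ref{as:uniform} are those of \citet{DR}. The function $g$ is differentiable, each $\phi_i$ is twice differentiable, and each $\psi_i$ is proper and closed.

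\begin{assumption}[Convexity]\label{as:convex}
All $\phi_i$ and $\psi_i$ are convex, and some matrix $\mG\succeq0$ satisfies
\[
g(x+y)\ge g(x)+\la\nabla g(x),y\ra+\tfrac12\la\mG y,y\ra,\qquad x,y\in\R^N.
\]
\end{assumption}

\begin{assumption}[Smoothness of $g$]\label{as:g}
Some matrix $\mA\succeq0$ satisfies
\[
g(x+y)\le g(x)+\la\nabla g(x),y\ra+\tfrac12\la\mA y,y\ra,\qquad x,y\in\R^N.
\]
\end{assumption}

\begin{assumption}[Smoothness of $\phi_i$]\label{as:phi}
Each $\nabla^2\phi_i$ is Lipschitz on $\R^{N_i}$ with a constant $\mathcal{H}_i\ge0$.
\end{assumption}

Set $\mu\defeq\lambda_{\min}(\mG)$, $L\defeq\lambda_{\max}(\mA)$ and $\Hf\defeq\max_i\mathcal{H}_i$. We suppose that \eqref{eq:problem} has a solution $x^*$, with value $F^*$, and fix a starting point $x^0\in Q$ with $F(x^0)<\infty$. Its level set and the radius of that set are
\[
\mathcal{L}\defeq\{x\in Q: F(x)\le F(x^0)\},\qquad D\defeq\sup_{x\in\mathcal{L}}\|x-x^*\|.
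\]

\section{Sampling of Blocks}\label{sec:sampling}

The blocks to be updated form a random set $\hat S\subseteq[n]$, of expected size $\tau>0$.

\begin{assumption}[Uniform sampling]\label{as:uniform}
Every $i\in[n]$ belongs to $\hat S$ with the same probability $p=\tau/n$.
\end{assumption}

Put $\mAbar\defeq p^{-1}\E[\mA_{[\hat S]}]$. Since $\la\mA_{[S]}y,y\ra\le L\|y_{[S]}\|^2$ and $\E\|y_{[\hat S]}\|^2=p\|y\|^2$, we have
\begin{equation}\label{eq:Abar}
0\preceq\mAbar\preceq L\mI .
\end{equation}

\begin{assumption}[Compatibility]\label{as:Q}
For every $x\in\mathcal{L}$, almost surely $x+(x^*-x)_{[\hat S]}\in Q$.
\end{assumption}

This holds when $Q$ is a product of sets $Q_i\subseteq\R^{N_i}$, and for every $Q$ when $\hat S=[n]$. It is a weak form of the separability condition of \citet[Definition~5.4]{HDRN}. \citet{DR} do not list it, but the proof of their Lemma~4 uses it when it compares the step with $\alpha(x^*-x^k)_{[S_k]}$ for $\alpha\in[0,1]$.

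The assumption cannot be dropped. Take $N=n=2$, $Q=\{x:x_{(1)}=x_{(2)}\}$, $g(x)=\frac12\|x\|^2$, $\phi=\psi=0$, $\mA=\mG=\mI$ and $\mathcal{H}_i=1$. Let $x^0=(1,1)$, and sample one block uniformly. All other hypotheses of Theorems~\ref{th:convex}--\ref{th:mu} hold. Yet no change of a single coordinate is feasible, so the method never leaves $x^0$.

\section{Algorithm}\label{sec:algorithm}

For a current point $x$, define
\begin{align*}
U(y)&\defeq g(x)+\la\nabla g(x),y\ra+\tfrac12\la\mA y,y\ra+\chi(x+y),\\
R(y)&\defeq\phi(x+y)-\phi(x)-\la\nabla\phi(x),y\ra-\tfrac12\la\nabla^2\phi(x)y,y\ra .
\end{align*}
Thus $U(y)$ is a convex upper bound on $F(x+y)$, and $R$ is the Taylor remainder of $\phi$. Given a set $S$ of blocks, call $y$ \emph{admissible} if $y=y_{[S]}$ and $x+y\in Q$. On admissible vectors, the cubic model of \citet{DR} equals
\begin{equation}\label{eq:model}
M_H(y)\defeq U(y)-R(y)+\tfrac H6\|y\|^3 .
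\end{equation}

\paragraph{Algorithm 1 (RBCN).} For $k=0,1,2,\dots$, with $x=x^k$:
\begin{enumerate}
\item Draw $S_k\sim\hat S$ independently of the past.
\item Find $H_k\in[0,2\Hf]$ and a minimizer $h^k$ of $M_{H_k}$ over the vectors admissible for $S_k$, such that $F(x^k+h^k)\le M_{H_k}(h^k)$.
\item Set $x^{k+1}=x^k+h^k$.
\end{enumerate}

As in the original method, the minimizers are taken to exist. We allow $H_k=0$ so as to cover $\Hf=0$. Write $\xi_k\defeq F(x^k)-F^*$, and let $\E_k$ denote expectation given everything that precedes the draw of $S_k$. The zero vector is admissible and $M_{H_k}(0)=F(x^k)$. Hence $\xi_{k+1}\le\xi_k$, and all iterates lie in $\mathcal{L}$. The only other property of a step that we need is the following.

\begin{lemma}\label{lem:half}
Under Assumptions~\ref{as:convex}--\ref{as:phi}, every $y$ admissible at iteration $k$ satisfies
\begin{equation}\label{eq:compare}
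F(x^{k+1})\le U(y)+c\,\Hf\|y\|^3
\end{equation}
with $c=1/2$.
\end{lemma}

The next refinement affects only the numerical factor in Theorem~\ref{th:mu}.

\begin{lemma}\label{lem:third}
Under the same assumptions, \eqref{eq:compare} holds with $c=1/3$.
\end{lemma}

\section{Convergence Results}\label{sec:results}

The following are Theorems~1--3 of \citet{DR}. In all three, Assumptions~\ref{as:convex}--\ref{as:Q} are in force, the iterates come from Algorithm~1, and $\eps>0$ and $\rho\in(0,1)$ are arbitrary.

\subsection{Convex Loss}

The first bound requires only a bounded level set.

\begin{theorem}\label{th:convex}
If $D<\infty$, then $\Prob(F(x^K)-F^*\le\eps)\ge1-\rho$ for every
\[
K\ge\frac2\eps\,\frac n\tau\Bigl(1+\log\frac1\rho\Bigr)\max\bigl\{LD^2+\Hf D^3,\;\xi_0\bigr\}.
\]
\end{theorem}

\subsection{Strongly Convex Loss}\label{sec:strong}

The rate improves when $\mG$ dominates a positive multiple of $\mAbar$. Define
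\[
\beta\defeq\sup\{b\ge0: b\mAbar\preceq\mG\},\qquad\sigma\defeq\min\{\beta,1\},
\]
so that $\sigma\mAbar\preceq\mG$. If $\mu>0$, then $\beta\ge\mu/L>0$ by \eqref{eq:Abar}, and $D<\infty$ because $F$ is strongly convex.

\begin{theorem}\label{th:beta}
If $D<\infty$ and $\beta>0$, then $\Prob(F(x^K)-F^*\le\eps)\ge1-\rho$ for every
\[
K\ge\frac2{\sqrt\eps}\,\frac n{\tau\sigma}\Bigl(2+\log\frac1\rho\Bigr)\sqrt{\max\bigl\{\Hf D^3,\;\xi_0\bigr\}} .
\]
\end{theorem}

\begin{theorem}\label{th:mu}
If $\mu>0$, then $\Prob(F(x^K)-F^*\le\eps)\ge1-\rho$ for every
\[
K\ge\frac32\,\frac n{\tau\sigma}\sqrt{\max\Bigl\{\frac{\Hf D}\mu,\;1\Bigr\}}\;\log\frac{\xi_0}{\eps\rho}.
\]
\end{theorem}

The original proof of Theorem~\ref{th:mu} bounds the expected contraction by $1-p\alpha+p\alpha^3\Hf D/\mu$ for $\alpha\in[0,\sigma]$. When $\sigma=1$ and $\Hf D=\mu$, the least value of this expression is $1-2p/(3\sqrt3)$, whereas that proof continues with $1-2p/3$. This is the factor $\sqrt3$ that we have to recover.

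\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:half}}

The matrix $\nabla^2R(y)=\nabla^2\phi(x+y)-\nabla^2\phi(x)$ is block diagonal, and each block has norm at most $\Hf\|y\|$. Integrating twice from $0$, where $R$ and $\nabla R$ vanish, gives
\begin{equation}\label{eq:taylor}
\|\nabla R(y)\|\le\tfrac{\Hf}2\|y\|^2,\qquad|R(y)|\le\tfrac{\Hf}6\|y\|^3 .
\end{equation}
Therefore, for admissible $y$,
\begin{equation}\label{eq:chain}
F(x^{k+1})\le M_{H_k}(h^k)\le M_{H_k}(y)\le U(y)+\tfrac{H_k+\Hf}6\|y\|^3 .
\end{equation}
The claim follows from $H_k\le2\Hf$. \qed

\section{Auxiliary Results}

The first lemma averages \eqref{eq:compare} over the sampled set.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:convex}--\ref{as:Q} hold, let $D<\infty$, and let $c\ge0$ be a constant for which \eqref{eq:compare} holds. Put $d=x^*-x^k$. Then for every $\alpha\in[0,1]$, possibly depending on $x^k$,
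\begin{equation}\label{eq:step}
\E_k[\xi_{k+1}]\le\xi_k-p\alpha(\xi_k-\delta),\qquad\text{where}\quad
\delta\defeq\tfrac12\la(\alpha\mAbar-\mG)d,d\ra+c\,\alpha^2\Hf D\|d\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x^k$ and $S=S_k$. The vector $y=\alpha d_{[S]}$ is admissible by Assumption~\ref{as:Q} and convexity of $Q$, and $\|y\|^3\le\alpha^3D\|d_{[S]}\|^2$. By \eqref{eq:compare} and convexity of the $\chi_i$,
\[
\xi_{k+1}-\xi_k\le\alpha\sum_{i\in S}\Bigl(\la(\nabla g(x))_{(i)},d_{(i)}\ra+\chi_i(x^*_{(i)})-\chi_i(x_{(i)})+c\,\alpha^2\Hf D\|d_{(i)}\|^2\Bigr)+\tfrac{\alpha^2}2\la\mA_{[S]}d,d\ra .
\]
Each $i$ lies in $S$ with probability $p$, so the right side has conditional mean
\[
p\alpha\Bigl(\la\nabla g(x),d\ra+\chi(x^*)-\chi(x)+c\,\alpha^2\Hf D\|d\|^2+\tfrac\alpha2\la\mAbar d,d\ra\Bigr).
\]
By Assumption~\ref{as:convex}, the first three terms in parentheses sum to at most $-\xi_k-\frac12\la\mG d,d\ra$.
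\end{proof}

The second lemma turns expected progress into a high probability bound. It applies to any adapted sequence $\xi_0\ge\xi_1\ge\dots\ge0$ with deterministic $\xi_0$.

\begin{lemma}\label{lem:tail}
Let $0<\eps<\xi_0$, and let $r:[\eps,\xi_0]\to(0,1]$ be nondecreasing. Suppose that $\E_k[\xi_{k+1}]\le(1-r(\xi_k))\,\xi_k$ whenever $\xi_k>\eps$. Then $\Prob(\xi_K>\eps)\le\rho$ for every
\[
K\ge\frac1{r(\eps)}\Bigl(J+\log\frac1\rho\Bigr),\qquad\text{where}\quad J\defeq\int_\eps^{\xi_0}\frac{r(\eps)}{r(t)}\,\frac{dt}t .
\]
\end{lemma}

\begin{proof}
Let $Y_k=(\xi_{k+1}/\xi_k)^{r(\eps)/r(\xi_k)}$ if $\xi_k>\eps$, and $Y_k=0$ otherwise. The exponent lies in $(0,1]$, so Jensen's inequality and $1-r\le e^{-r}$ give $\E_k[Y_k]\le e^{-r(\eps)}$. By successive conditioning, $\E[Y_0\cdots Y_{K-1}]\le e^{-Kr(\eps)}$. On the event $\xi_K>\eps$, monotonicity of $r$ gives
\[
-\log(Y_0\cdots Y_{K-1})=\sum_{k<K}\int_{\xi_{k+1}}^{\xi_k}\frac{r(\eps)}{r(\xi_k)}\,\frac{dt}t\le\int_{\xi_K}^{\xi_0}\frac{r(\eps)}{r(t)}\,\frac{dt}t\le J .
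\]
By Markov's inequality, this event has probability at most $e^{J-Kr(\eps)}\le\rho$.
\end{proof}

Since the gaps never increase, the theorems are trivial for $\eps\ge\xi_0$. In their proofs we take $\eps<\xi_0$ and use $\|d\|\le D$.

\section{Proof of Theorem~\ref{th:convex}}

Let $C=\max\{LD^2+\Hf D^3,\xi_0\}$. In \eqref{eq:step} take $c=1/2$ and $\alpha=\xi_k/C\le1$. By \eqref{eq:Abar}, $\delta\le\alpha C/2=\xi_k/2$. So Lemma~\ref{lem:tail} applies, and gives the theorem, with
\[
r(t)=\frac{p\,t}{2C},\qquad J\le\int_\eps^\infty\frac{\eps\,dt}{t^2}=1 .\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{th:beta}}

Let $C=\max\{\Hf D^3,\xi_0\}$. In \eqref{eq:step} take $c=1/2$ and $\alpha=\sigma\sqrt{\xi_k/C}\le\sigma$. Then $\alpha\mAbar\preceq\mG$, and hence $\delta\le\alpha^2C/2\le\xi_k/2$. So Lemma~\ref{lem:tail} applies, and gives the theorem, with
\[
r(t)=\frac{p\sigma}2\sqrt{\frac tC},\qquad J\le\int_\eps^\infty\frac{\sqrt\eps\,dt}{t^{3/2}}=2 .\tag*{$\square$}
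\]

\section{Proof of Theorem~\ref{th:mu}}

Let $\kappa=\max\{\Hf D/\mu,1\}$. In \eqref{eq:step} take $c=1/3$, as Lemma~\ref{lem:third} allows, and $\alpha=2\sigma/(3\sqrt\kappa)$. Then $\alpha\mAbar\preceq\frac23\mG$ and $\alpha^2\Hf D\le\frac49\mu$, and hence $\delta\le\bigl(-\frac16+\frac4{27}\bigr)\la\mG d,d\ra\le0$. So Lemma~\ref{lem:tail} applies, and gives the theorem, with
\[
r(t)=\frac{2p\sigma}{3\sqrt\kappa},\qquad J=\log\frac{\xi_0}\eps .\tag*{$\square$}
\]

Without Lemma~\ref{lem:third}, the choice $c=1/2$ and $\alpha=\sigma/(2\sqrt\kappa)$ gives $\delta\le(-\frac14+\frac18)\la\mG d,d\ra\le0$. This proves the theorem with $2$ in place of $3/2$.

\section{Proof of Lemma~\ref{lem:third}}

If $H_k\le\Hf$, the claim is contained in \eqref{eq:chain}. For $H_k>\Hf$ we treat the step as an inexact cubic proximal-point step for $U$, a viewpoint taken from \citet{Nprox}. Write $h=h^k$, $s=\|h\|$, $t=\|y\|$ and $u=\|y-h\|$. Assumption~\ref{as:g} gives $F(x^{k+1})\le U(h)$, so it suffices to show that $U(h)-U(y)\le\Hf t^3/3$.

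If $s\ge t$, then \eqref{eq:model}, \eqref{eq:taylor} and \eqref{eq:chain} give
\[
U(h)\le M_{H_k}(h)-\tfrac{H_k-\Hf}6\,s^3\le U(y)+\tfrac{\Hf}3\,t^3 .
\]
Let $s<t$. The vector $h$ minimizes, over a convex set containing $y$, the sum of the convex function $U$ and the differentiable function $\frac{H_k}6\|\cdot\|^3-R$. Starting from its first-order optimality condition, we get
\begin{align*}
U(h)-U(y)&\le\bigl\la\tfrac{H_k}2\,s\,h-\nabla R(h),\;y-h\bigr\ra\\
&\le\tfrac s4\bigl(H_k(t^2-s^2-u^2)+\Hf(s^2+u^2)\bigr)\\
&\le\tfrac{\Hf}4\,s\,(2t^2-s^2)\;\le\;\tfrac{\Hf}3\,t^3 .
\end{align*}
The second inequality uses $2\la h,y-h\ra=t^2-s^2-u^2$, the bound \eqref{eq:taylor} and $2su\le s^2+u^2$. The third uses $\Hf<H_k\le2\Hf$ and $s<t$. The last follows from $3st^2\le s^3+2t^3$. \qed

\end{document}
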